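\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[The worst-case cost of the quadratic penalty]{The worst-case cost of the quadratic penalty in support recovery by multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-penalty regularization separates a sparse signal from componentwise bounded noise by adding a quadratic penalty with weight $\beta$ to $\ell^1$-regularization. We determine how much this penalty can increase the signal-to-noise ratio needed for exact support recovery.

Consider matrices $A$ with $N$ unit columns and $\|A^*A\|_\infty\le K$ that satisfy the recovery condition of Grasmair and Naumova with a fixed margin, both with and without the quadratic term. Without it, a ratio independent of $N$ suffices. With it, for fixed $K>2$, $\beta$, and sparsity $k$, the worst-case ratio is of exact order $1$ if $\beta>K-2$, $\log N$ if $\beta=K-2$, and $N^{\theta}$ if $\beta<K-2$, with an explicit exponent $\theta\in(0,1/2)$. The extremal matrices are square, but a transition of the same kind occurs for underdetermined random binary matrices with $D$ ones per column and $E$ per row. For fixed $4k\le D<E$, we locate it at $\beta=(D-2)(E-2)$ and compute the exponent. For Gaussian matrices, we prove that decreasing $\beta$ never decreases the probability that the recovery condition holds on a given support.
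\end{abstract}

\maketitle

\section{Introduction}

If a sparse signal $u^\dagger\in\R^N$ is perturbed before it is measured, the data take the form
\[
y=A(u^\dagger+v),\qquad A\in\R^{m\times N}.
\]
The measurement process can amplify the noise $v$ considerably \cite{AE}, which makes it difficult to identify the support of $u^\dagger$ \cite{AFP}. One remedy \cite{NP} is to estimate signal and noise together by solving
\begin{equation}\label{eq:multi}
\frac12\|A(u+\tilde v)-y\|_2^2+\alpha\|u\|_1+\frac\beta2\|\tilde v\|_2^2\to\min_{u,\tilde v}.
\end{equation}
The case $\beta=\infty$ is ordinary, or single-penalty, $\ell^1$-regularization. In statistics, \eqref{eq:multi} is known as the lava estimator \cite{CHL}.

Grasmair and Naumova \cite{GN} proved that, under an irrepresentability condition, \eqref{eq:multi} recovers every support of size at most $k$ once the ratio between the smallest non-zero modulus in $u^\dagger$ and $\|v\|_\infty$ is large enough. They also noted that guarantees for the single-penalty method carry over to all sufficiently large $\beta$. In their experiments with Gaussian matrices, smaller values of $\beta$ made the condition hold on more supports and usually, though not always, lowered the required ratio. This raises two questions. How large must $\beta$ be for a single-penalty guarantee to carry over, uniformly in the dimension? And how much can be lost for smaller $\beta$?

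We answer both questions for matrices with unit columns that satisfy the irrepresentability condition with a fixed margin. For these, the ratio required by the single-penalty method is comparable to the largest absolute row sum $\|A^*A\|_\infty$. Suppose that this sum is at most $K$, where $K>2$. We show that the worst ratio required by \eqref{eq:multi} is, up to factors independent of $N$,
\begin{equation}\label{eq:phi}
\varphi_N:=\begin{cases}1&\text{if }\beta>K-2,\\ \log N&\text{if }\beta=K-2,\\ N^\theta&\text{if }0<\beta<K-2,\end{cases}
\end{equation}
where
\begin{equation}\label{eq:theta}
\theta:=\frac{1-\tau}2,\qquad
\tau:=\min_{0<x\le\arcosh(K-1)}\frac1x\arcosh\Bigl(1+\frac\beta K(1+\cosh x)\Bigr).
\end{equation}
For example, $\theta=1/4$ if $K\ge8$ and $\beta=K/8$, and $\theta\to1/2$ as $\beta\to0$. A polynomial loss also occurs, with high probability, for random sparse binary matrices of fixed degrees, a standard choice in compressed sensing \cite{BGIKS}. There we find the critical value of $\beta$ and the exponent as well, for sparsities up to a quarter of the column degree.

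Subsequent work on \eqref{eq:multi} has dealt with parameter choice \cite{GKN} and non-convex variants \cite{KMN}. The method is a preconditioned Lasso, and the limit $\beta\to0$ corresponds to the preconditioner of Jia and Rohe \cite{JR}. It is known that preconditioning can be harmful on particular instances \cite{WJJ}. We are not aware of an earlier result giving the order of the loss or a critical value of $\beta$.

Our analysis rests on a sharp estimate of $\|(\beta+A^*A)^{-1}\|_\infty$. Tessera \cite{Te} used non-amenable groups to show that bounded row sums and invertibility on $\ell^2$ do not imply invertibility on $\ell^\infty$, and our estimate is a quantitative form of this phenomenon. For sparse matrices, upper bounds on inverses have been obtained by polynomial approximation \cite{DMS,De}. We assume no sparsity and use instead a two-point inequality in the spirit of the Stroock--Varopoulos inequality for Markov semigroups (see \cite{Va,LP}). For binary matrices we adapt the tree vectors of Guruswami, Manohar, and Mosheiff \cite{GMM}, which are approximate null vectors and correspond to $\beta=0$.

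\subsection{Content of the paper}
Section~\ref{se:prelim} reduces the required signal-to-noise ratio to a matrix norm. Section~\ref{se:upper} proves the upper bound \eqref{eq:phi}, and Section~\ref{se:lower} constructs matrices attaining it. Section~\ref{se:binary} treats sparse binary matrices. In Section~\ref{se:gauss} we prove the monotonicity of the recovery condition suggested by the Gaussian experiments in \cite{GN}.

\section{Signal-to-Noise Ratios for Exact Support Recovery}\label{se:prelim}

We write $\|\cdot\|_p$ both for vector norms and for the induced matrix norms. The complement of an index set $I$ is denoted by $J$, and $\sgn(0)=[-1,1]$. All columns of $A$ are assumed to be non-zero. The letter $C$ denotes positive constants that do not depend on $N$ and may change from line to line.

Set $G=G_\infty:=A^*A$ and
\begin{equation}\label{eq:Gbeta}
G_\beta:=A^*\Bigl(\Id+\frac{AA^*}\beta\Bigr)^{-1}A=\beta\,\Id-\beta^2(\beta+G)^{-1}.
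\end{equation}
Since $\|G\|_2\le\|G\|_\infty$, we have
\begin{equation}\label{eq:diag}
\frac{\beta}{\beta+\|G\|_\infty}\,G\preceq G_\beta\preceq G.
\end{equation}
By \cite[Lemmas 1 and 2]{GN}, a vector $u$ is the first component of a solution of \eqref{eq:multi} if and only if
\begin{equation}\label{eq:opt}
G_\beta(u^\dagger+v-u)\in\alpha\sgn(u).
\end{equation}
We call such a vector a minimizer. As in \cite{GN}, for $c>d>0$ the set $\mathcal S_{c,d,k}$ consists of the pairs $(u^\dagger,v)$ for which $\|v\|_\infty<d$ and $u^\dagger$ has at most $k$ non-zero entries, all of modulus greater than $c$. The sparsity $k\ge1$ is fixed throughout.

\begin{definition}
Let $0<\beta\le\infty$. The \emph{required ratio} $\rho_{\beta,k}(A)$ is the infimum of the quotients $c/d$ for which there is an $\alpha>0$ such that, for every $(u^\dagger,v)\in\mathcal S_{c,d,k}$, all minimizers have support $\supp(u^\dagger)$.

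The matrix $A$ has \emph{margin} $\delta\in(0,1)$ at $\beta$ if, whenever $1\le|I|\le k$, the matrix $(G_\beta)_{II}$ is invertible and
\[
\|(G_\beta)_{JI}(G_\beta)_{II}^{-1}\|_\infty\le1-\delta.
\]
\end{definition}

Having a positive margin is precisely the recovery condition of \cite[Propositions 1 and 2]{GN}, imposed on all supports of size at most $k$. The upper bound in the next lemma follows their construction.

\begin{lemma}\label{le:ratio}
Let $M=G_\beta$. Then
\[
\rho_{\beta,k}(A)\ge\frac{\|M\|_\infty}{\max_iM_{ii}}.
\]
If $A$ has margin $\delta$ at $\beta$, then also
\[
\rho_{\beta,k}(A)\le\frac{2\|M\|_\infty}{\delta^2\min_iM_{ii}}.
\]
\end{lemma}

\begin{proof}
Let row $i$ of $M$ have absolute sum $\Gamma:=\|M\|_\infty$. If $c/d<\Gamma/M_{ii}$, choose $t>c$ with $tM_{ii}/\Gamma<d$, and let $u^\dagger=te_i$ and $v_j\in-(tM_{ii}/\Gamma)\sgn(M_{ij})$. Then $(M(u^\dagger+v))_i=0$. A minimizer $we_i$ with $w\ne0$ would satisfy $-M_{ii}w=\alpha\sgn(w)$, which is impossible for every $\alpha>0$. This proves the lower bound.

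Now assume margin $\delta$, and let $|I|\le k$, $i\in I$, and $I'=I\setminus\{i\}$. With $\xi=M_{iI'}M_{I'I'}^{-1}$, row $i$ of $M_{II}^{-1}$ equals $(1,-\xi)/(M_{ii}-\xi M_{I'i})$. The margin condition for $I'$ and for $\{i\}$ gives $\|\xi\|_1\le1-\delta$ and $\|M_{I'i}\|_\infty\le(1-\delta)M_{ii}$. Hence
\[
\|M_{II}^{-1}\|_\infty\le\frac{2-\delta}{(1-(1-\delta)^2)\min_iM_{ii}}=\frac1{\delta\min_iM_{ii}}.
\]
Let $\alpha=(2-\delta)d\Gamma/\delta$. Given $(u^\dagger,v)\in\mathcal S_{c,d,k}$ with support $I$ and signs $s$, define
\[
u_I=u_I^\dagger+M_{II}^{-1}\bigl((Mv)_I-\alpha s\bigr),\qquad u_J=0.
\]
We have $\|(Mv)_I-\alpha s\|_\infty<2d\Gamma/\delta$. Thus $u_I$ has the signs $s$ whenever $c/d\ge2\Gamma/(\delta^2\min_iM_{ii})$. The vector $M(u^\dagger+v-u)$ equals $\alpha s$ on $I$, and on $J$ its entries have modulus less than $d\Gamma+2(1-\delta)d\Gamma/\delta=\alpha$. Therefore $u$ is a minimizer, also when $I$ is empty. All minimizers have the same image under $M$, so they vanish on $J$ by \eqref{eq:opt} and then coincide with $u$.
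\end{proof}

\begin{remark}
For unit columns and margin $\delta$ at $\infty$, the lemma reads
\[
\|G\|_\infty\le\rho_{\infty,k}(A)\le2\delta^{-2}\|G\|_\infty.
\]
Thus a bound on $\|G\|_\infty$ amounts to a bound on the ratio required by the single-penalty method.
\end{remark}

We will verify margins with the usual coherence argument (cf.\ \cite{Tr}).

\begin{lemma}\label{le:coh}
Assume that $M=G_\beta$ satisfies $M_{ii}\ge h>0$ and $|M_{ij}|\le\mu h$ for all $i\ne j$, where $0<(2k-1)\mu<1$. Then $A$ has margin $1-k\mu/(1-(k-1)\mu)$ at $\beta$.
\end{lemma}

\begin{proof}
The matrix $M_{II}$ is strictly diagonally dominant. For $j\in J$, the solution of $M_{II}\xi=M_{Ij}$ satisfies $|\xi_i|\le\mu+\mu\sum_{l\ne i}|\xi_l|$. Summation over $i$ gives $\|\xi\|_1\le k\mu+(k-1)\mu\|\xi\|_1$.
\end{proof}

\section{The Cost of the Quadratic Penalty---Upper Bound}\label{se:upper}

Let $0<\beta<K-2$. The function minimized in \eqref{eq:theta} is positive, tends to infinity as $x\to0$, and is smaller than one at the right endpoint. Hence the minimum is attained at some $x_*>0$, and $0<\tau<1$. We first derive the scalar inequalities on which the upper bound rests.

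\begin{lemma}\label{le:scalar}
Let $0<\beta<K-2$. There exist $\kappa>0$ and $\gamma\ge\eta>0$ such that
\begin{equation}\label{eq:const}
\gamma+\kappa(K-1)=1+\beta,\qquad\gamma-1\le\kappa,
\end{equation}
and, for all $x\ge0$,
\begin{align}
\cosh(\tau x)&\le\gamma+\kappa\cosh x,\label{eq:tangent}\\
\cosh\bigl(\tau(x-\log2)_+\bigr)&\le\gamma-\eta+\kappa\cosh x.\label{eq:slack}
\end{align}
\end{lemma}

\begin{proof}
Let $h(s)=\cosh(\tau\arcosh s)$ for $s\ge1$. As $x\coth x$ is strictly increasing, the derivative $h'(\cosh x)=\tau\sinh(\tau x)/\sinh x$ decreases strictly from $\tau^2$ to $0$. Thus $h$ is strictly concave. Let $\gamma+\kappa s$ be its tangent at $s_*=\cosh x_*>1$. Then \eqref{eq:tangent} holds, $0<\kappa<1$, and $\gamma+\kappa>h(1)=1$. In particular, $\gamma>0$.

By \eqref{eq:theta}, we have $h(s)\le1+\beta(1+s)/K$ on $[1,K-1]$, with equality at $s_*$. If $s_*<K-1$, this line is the tangent. If $s_*=K-1$, the tangent meets it at $K-1$ and has slope at least $\beta/K$. In both cases $\gamma+\kappa(K-1)=1+\beta$ and $\kappa K\ge\beta$, which gives \eqref{eq:const}.

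Finally, the function $\gamma+\kappa\cosh x-\cosh(\tau(x-\log2)_+)$ is continuous, is positive for all $x\ge0$, and tends to infinity. We take for $\eta$ the smaller of its minimum and $\gamma$.
\end{proof}

\begin{proposition}\label{pr:upper}
Let $K>2$ and $0<\beta<\infty$. There is a constant $C=C(\beta,K)$ such that every matrix $A$ with $N\ge2$ unit columns and $\|G\|_\infty\le K$ satisfies
\begin{equation}\label{eq:resolvent}
\|(\beta+G)^{-1}\|_\infty\le C\varphi_N.
\end{equation}
If, in addition, $A$ has margin $\delta$ at $\beta$, then
\[
\rho_{\beta,k}(A)\le C\delta^{-2}\varphi_N.
\]
\end{proposition}

\begin{proof}
The second claim follows from the first by \eqref{eq:Gbeta}, \eqref{eq:diag}, and Lemma~\ref{le:ratio}. Since $\|G-\Id\|_\infty\le K-1$ and $G\succeq0$, we have
\[
\|e^{-s(\beta+G)}\|_\infty\le\min\bigl\{e^{-s(\beta+2-K)},\sqrt N\,e^{-s\beta}\bigr\}.
\]
Integration over $s>0$ proves \eqref{eq:resolvent} for $\beta\ge K-2$.

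Now let $\beta<K-2$ and $p=2/(1+\tau)\in(1,2)$, so that $\theta=1-1/p$. By symmetry, it suffices to bound the $\ell^1$-norm of each column $f=(\beta+G)^{-1}e_i$. Fix $t>0$ and define
\[
w_j=\max\{|f_j|,2t\}^{p-2},\qquad g_j=\sqrt{w_j}\,f_j,\qquad
\gamma_j=\begin{cases}\gamma-\eta&\text{if }|f_j|\le t,\\ \gamma&\text{otherwise.}\end{cases}
\]
We claim that, for all $j$ and $l$,
\begin{equation}\label{eq:twopoint}
\Bigl|\frac{w_j+w_l}2f_jf_l-\sqrt{\gamma_j\gamma_l}\,g_jg_l\Bigr|\le\kappa\,\frac{g_j^2+g_l^2}2.
\end{equation}
We may assume that $|f_j|\ge|f_l|>0$. Set $x=\log|g_j/g_l|$ and $x'=\frac12\log(w_l/w_j)$. After division by $|g_jg_l|$, the claim becomes
\[
|\cosh x'-\sqrt{\gamma_j\gamma_l}|\le\kappa\cosh x.
\]
One direction follows from $\sqrt{\gamma_j\gamma_l}-\cosh x'\le\gamma-1\le\kappa$. For the other, regard $-\frac12\log w$ as a function of $\log|g|$. It is constant while $|f|\le2t$, and it has slope $(2-p)/p=\tau$ afterwards. Thus $0\le x'\le\tau x$. If $|f_l|>t$, then $\gamma_j=\gamma_l=\gamma$, and we apply \eqref{eq:tangent}. If $|f_l|\le t$, then even $x'\le\tau(x-\log2)_+$, and we apply \eqref{eq:slack} together with $\sqrt{\gamma_j\gamma_l}\ge\gamma-\eta$. This proves \eqref{eq:twopoint}.

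Testing the equation $(\beta+G)f=e_i$ with the vector $(w_jf_j)_j$ yields
\[
w_if_i=(1+\beta)\sum_jg_j^2+\sum_{j\ne l}G_{jl}\frac{w_j+w_l}2f_jf_l.
\]
On the other hand, $G\succeq0$ implies
\[
0\le\sum_j\gamma_jg_j^2+\sum_{j\ne l}G_{jl}\sqrt{\gamma_j\gamma_l}\,g_jg_l.
\]
We subtract and use \eqref{eq:twopoint}, the bound $\sum_{l\ne j}|G_{jl}|\le K-1$, and \eqref{eq:const}. This gives
\[
w_if_i\ge\sum_j\bigl(1+\beta-\gamma_j-\kappa(K-1)\bigr)g_j^2=\eta(2t)^{p-2}\sum_{|f_j|\le t}f_j^2.
\]
Since $w_if_i\le|f_i|^{p-1}\le\beta^{1-p}$, it follows that
\[
\sum_{t/2<|f_j|\le t}|f_j|\le\frac2t\sum_{|f_j|\le t}f_j^2\le Ct^{1-p}\qquad\text{for every }t>0.
\]
Summing over $t=2^nN^{-1/p}$, $n\ge1$, we see that the entries of modulus greater than $N^{-1/p}$ contribute at most $CN^{1-1/p}$ to $\|f\|_1$. The remaining entries contribute at most $N^{1-1/p}$.
\end{proof}

\section{The Cost of the Quadratic Penalty---Lower Bound}\label{se:lower}

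For $\beta>K-2$ the order in Proposition~\ref{pr:upper} is trivially optimal. We now show that it is attained in the other two cases, by matrices whose margin is as close to one as desired for all values of the parameter at once.

\begin{proposition}\label{pr:lower}
Let $K>2$, $0<\beta\le K-2$, and $0<\delta<1$. There is a constant $C=C(\beta,K,k,\delta)$ such that, for every sufficiently large $N$, some matrix $A\in\R^{N\times N}$ with unit columns and $\|G\|_\infty\le K$ has margin $\delta$ at every $\beta'\in(0,\infty]$ and satisfies
\[
\rho_{\infty,k}(A)\le2K\delta^{-2},\qquad\rho_{\beta,k}(A)\ge\varphi_N/C.
\]
\end{proposition}

\begin{proof}
Let $x=x_*$ if $\beta<K-2$, and $x=\arcosh(K-1)$ if $\beta=K-2$. Put $a=K/(1+\cosh x)\in[1,K]$. For an integer $n\ge K$, to be chosen independently of $N$, and for $r\ge0$, set
\[
n_r=\lfloor ne^{2xr}\rfloor,\qquad\nu_r=\frac{n_r}{ne^{2xr}},\qquad\omega_r=\sqrt{\nu_r\nu_{r+1}}.
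\]
Both $\nu_r$ and $\omega_r$ lie in $[1-e^{-2xr}/n,1]$. Let $L$ be maximal with $n_0+\dots+n_L\le N$, so that $e^{2xL}$ is comparable to $N$. Choose disjoint index sets $V_0,\dots,V_L$ with $|V_r|=n_r$. Define a symmetric matrix $G$ with unit diagonal and off-diagonal entries
\[
G_{ij}=\begin{cases}
\dfrac{a-1}{n_r-1}&\text{if }i,j\in V_r,\\[2ex]
-\dfrac a{2n}e^{-(2r+1)x}&\text{if one index is in $V_r$ and the other in $V_{r+1}$},\\[1ex]
0&\text{otherwise.}
\end{cases}
\]
Its absolute row sums are at most $a+\frac a2(e^x+e^{-x})=K$. On the orthonormal vectors $\xi_r=\mathbf 1_{V_r}/\sqrt{n_r}$ it acts by
\[
G\xi_r=a\xi_r-\frac a2(\omega_{r-1}\xi_{r-1}+\omega_r\xi_{r+1}),
\]
where the terms with $\xi_{-1}$ and $\xi_{L+1}$ are omitted. On the orthogonal complement of these vectors, its eigenvalues are among the numbers $1-(a-1)/(n_r-1)$ and $1$. Hence $0\preceq G\preceq2a\,\Id$, and we may set $A=G^{1/2}$.

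We next check the margin. The entries of $F=G-\Id$ have modulus at most $K/n$, so its columns have squared Euclidean norm at most $K^2/n$. For $0<\beta'<\infty$ we have
\[
\frac{1+\beta'}{\beta'}G_{\beta'}-\Id=\frac{\beta'}{1+\beta'}F-\frac1{1+\beta'}F\bigl[\beta'(\beta'+G)^{-1}\bigr]F.
\]
The matrix in brackets has spectral norm at most one. Thus all entries on the right have modulus at most $K^2/n$. By Lemma~\ref{le:coh}, a sufficiently large $n=n(K,k,\delta)$ ensures margin $\delta$ at every $\beta'\in(0,\infty]$. Lemma~\ref{le:ratio} now gives the bound on $\rho_{\infty,k}(A)$. Together with \eqref{eq:Gbeta} and \eqref{eq:diag}, it also gives
\[
\rho_{\beta,k}(A)\ge\beta^2\|(\beta+G)^{-1}\|_\infty-\beta.
\]
It therefore remains to find $f\ne0$ with $\|(\beta+G)f\|_\infty\le C\|f\|_\infty/\varphi_N$.

Assume first that $\beta<K-2$. The choice of $x$ means that
\begin{equation}\label{eq:atau}
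\beta+a=a\cosh(\tau x).
\end{equation}
Define $P_{-1}=0$, $P_0=1$, and
\[
\omega_rP_{r+1}=2\cosh(\tau x)P_r-\omega_{r-1}P_{r-1}.
\]
The transfer matrices of this recursion differ by $O(e^{-2xr})$ from a fixed matrix with eigenvalues $e^{\pm\tau x}$. In an eigenbasis of that matrix, their norms are at most $e^{\tau x}(1+Ce^{-2xr})$. Hence $|P_r|\le Ce^{\tau xr}$. The vector $f=\sum_{r=0}^LP_r\xi_r$ satisfies $\|f\|_\infty\ge n^{-1/2}$ and $(\beta+G)f=\frac a2\omega_LP_{L+1}\xi_L$. Consequently,
\[
\|(\beta+G)f\|_\infty\le Ce^{(\tau-1)xL}\le CN^{-\theta}.
\]

If $\beta=K-2$, then $a=1$ and $\beta+1=\cosh x$. Here we test with a distance function, as in \cite{Te}. Let $f$ have the value $f_r=\min\{r+1,L+1-r\}$ on $V_r$ and vanish outside these sets; note that $f_{-1}=f_{L+1}=0$. On $V_r$, the vector $(\beta+G)f$ has the value
\[
\frac{e^x}2(f_r-\nu_{r+1}f_{r+1})+\frac{e^{-x}}2(f_r-\nu_{r-1}f_{r-1}).
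\]
This is uniformly bounded, because $|f_{r+1}-f_r|\le1$ and $(1-\nu_r)f_r\le(r+1)e^{-2xr}$. Since $\|f\|_\infty\ge L/2\ge(\log N)/C$, the proof is complete.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{le:ratio} shows that recovery already fails for a signal with one non-zero entry, and for every $\alpha>0$. Thus neither a finer analysis than that of \cite{GN} nor a data-dependent choice of $\alpha$ can lower the order $\varphi_N$.
\end{remark}

\begin{remark}
It is not enough to take $\beta$ large compared with $\|A\|_2^2$. Given any $\beta>0$, let $K>\beta+2$ and carry out the construction with $x=\arcosh(K-1)$. Then $a=1$ and $\|A\|_2^2\le2$, while \eqref{eq:atau} holds with $\tau$ replaced by $\tau'=\arcosh(1+\beta)/x<1$. The same proof gives $\rho_{\beta,k}(A)\ge N^{(1-\tau')/2}/C$. This polynomial loss occurs although the factor $(\Id+AA^*/\beta)^{-1}$ in \eqref{eq:Gbeta} is within $2/\beta$ of the identity in spectral norm.
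\end{remark}

\section{Application to Sparse Binary Matrices}\label{se:binary}

We now turn to underdetermined problems. Fix integers $4k\le D<E$. Let $A$ be uniformly distributed among the $m\times N$ matrices with entries in $\{0,1\}$ that have $D$ ones in each column and $E$ ones in each row. We let $N\to\infty$ through values for which $m=DN/E$ is an integer, and say that an event holds \emph{with high probability} if its probability tends to one. The columns are not normalized here, so $G_{ii}=D$ and $\|G\|_\infty=DE$.

Let $b=(D-1)(E-1)$. For $0<\beta<\infty$, define $z=z(\beta)\in(0,1/(E-1))$ by
\begin{equation}\label{eq:z}
\beta=\frac{(1-(D-1)z)(1-(E-1)z)}z=\frac1z+bz-(D+E-2).
\end{equation}
Then $z$ is decreasing in $\beta$, and $bz=1$ exactly at
\[
\beta_c:=(D-2)(E-2).
\]
For $\beta<\beta_c$ we set
\[
\vartheta(\beta):=\frac{\log(bz)}{\log b}\in(0,1/2).
\]

\begin{proposition}\label{pr:binary}
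Let $0<\varepsilon<1$.
\begin{enumerate}
\item For each fixed $\beta\in(0,\infty]$, with high probability $A$ has margin $1/(2k+1)$ at $\beta$, and
\[
\begin{aligned}
\rho_{\beta,k}(A)&\le C&&\text{if }\beta_c<\beta\le\infty,\\
C^{-1}\log N\le\rho_{\beta,k}(A)&\le C\log N&&\text{if }\beta=\beta_c,\\
N^{\vartheta(\beta)-\varepsilon}\le\rho_{\beta,k}(A)&\le N^{\vartheta(\beta)+\varepsilon}&&\text{if }\beta<\beta_c.
\end{aligned}
\]
\item Fix $0<\beta_0\le\beta_c$. Let $t=N^{\vartheta(\beta_0)-\varepsilon}$ if $\beta_0<\beta_c$, and $t=C^{-1}\log N$ with a suitable $C$ if $\beta_0=\beta_c$. With high probability there are a signal $u^\dagger=te_i$ and a noise vector with $\|v\|_\infty=1$ such that no minimizer has support $\{i\}$, for any $\alpha>0$ and any $\beta\in(0,\beta_0]$.
\end{enumerate}
\end{proposition}

We view $A$ as a bipartite graph on its rows and columns. We use two results of Brito, Dumitriu, and Harris \cite[Theorem 4 and Lemma 5]{BDH}. For every fixed $\varepsilon'>0$ and every fixed radius, the following hold with high probability.
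\begin{itemize}
\item[(G1)] The eigenvalue $DE$ of $G$, which belongs to the constant vector, is simple. All other non-zero eigenvalues $\lambda$ satisfy
\[
|\lambda-(D+E-2)|\le2\sqrt b+\varepsilon'.
\]
\item[(G2)] Every ball of the given radius contains at most one cycle.
\end{itemize}
As $D<E$, we may choose $\varepsilon'$ so small that (G1) bounds the non-zero eigenvalues below by a constant $\lambda_->0$.

Let $(W_r)_{ij}$ be the number of non-backtracking walks of length $2r$ from column $i$ to column $j$. For $r\ge1$, the row sums of $W_r$ equal $N_r:=\frac D{D-1}b^r$. We have $W_0=\Id$ and $W_1=G-D\,\Id$. Appending two steps to a walk gives the usual recursion
\begin{equation}\label{eq:rec}
GW_r=W_{r+1}+(D+E-2)W_r+b_rW_{r-1},\qquad r\ge1,
\end{equation}
where $b_1=D(E-1)$ and $b_r=b$ for $r\ge2$. In particular, $W_r=p_r(G)$ for a polynomial $p_r$, and induction shows that $p_r(0)=(-1)^rD(D-1)^{r-1}$ for $r\ge1$. We abbreviate
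\[
H_\beta:=\frac{G_\beta}\beta,\qquad\sigma:=\frac{1-(D-1)z}{1+z}\in\Bigl(1-\frac DE,1\Bigr),
\]
and note that $z\sqrt b\le q:=\sqrt{(D-1)/(E-1)}<1$.

\begin{lemma}\label{le:expansion}
Assume \textup{(G1)}. For all $0<\beta<\infty$ and $L\ge1$,
\[
H_\beta=\Id-\sigma\sum_{r=0}^L(-z)^rW_r+Y_L,
\]
where $Y_L$ is symmetric and
\[
\|Y_Le_i\|_2\le Cz^L\bigl(\|W_Le_i\|_2+\|W_{L+1}e_i\|_2\bigr)
\]
with $C$ independent of $\beta$, $L$, and $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:z} and \eqref{eq:rec}, the following sum telescopes:
\[
(\beta+G)\sum_{r=0}^L(-z)^rW_r=\bigl(\beta+D-D(E-1)z\bigr)\Id+(-z)^L(W_{L+1}+bzW_L).
\]
The coefficient of $\Id$ equals $(1-(E-1)z)(1+z)/z=\beta/\sigma$. Hence the expansion holds with
\[
Y_L=\sigma(-z)^L(\beta+G)^{-1}(W_{L+1}+bzW_L).
\]
All these matrices preserve $\ker G$ and its orthogonal complement. On the complement, $(\beta+G)^{-1}$ has norm at most $1/\lambda_-$. On $\ker G$ we have $W_{L+1}=-(D-1)W_L$, and thus $Y_L=-(-z)^L\frac{(D-1)z}{1+z}W_L$ there. The estimate follows.
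\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:binary}]
\emph{Margin.} Fix $\beta<\infty$ and a large constant $L$. In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given vertices. By (G2), the entries of $W_r$ are therefore at most $2$ for $r\le L+1$, and $\|W_re_i\|_2^2\le2N_r$. Lemma~\ref{le:expansion} gives, for $i\ne j$,
\[
|(H_\beta)_{ij}|\le\frac{2\sigma z}{1-z}+Cq^L,\qquad
(H_\beta)_{ii}\ge1-\sigma-\frac{2\sigma z^2}{1-z}-Cq^L.
\]
Now $\sigma/(1-z)<1/(1+z)$, $1-\sigma=Dz/(1+z)$, and $z<1/2$. For sufficiently large $L$ we thus obtain
\[
|(H_\beta)_{ij}|\le\frac{2z}{1+z},\qquad(H_\beta)_{ii}\ge\frac{(D-1)z}{1+z}.
\]
So Lemma~\ref{le:coh} applies with $\mu=2/(D-1)$. It also applies with this $\mu$ to $G_\infty=D\,\Id+W_1$. The resulting margin is $1-2k/(D+1-2k)\ge1/(2k+1)$.

\smallskip
\emph{Upper bounds.} The case $\beta=\infty$ follows from Lemma~\ref{le:ratio}. For finite $\beta$, that lemma and \eqref{eq:diag} reduce the claim to an estimate of $\|H_\beta\|_\infty$. The characteristic polynomial of the recursion for $p_r(\lambda)$ is $\zeta^2-(\lambda-D-E+2)\zeta+b$. Its roots have modulus $\sqrt b$ if $|\lambda-(D+E-2)|\le2\sqrt b$. Set $\varepsilon_1=\varepsilon/4$. For sufficiently small $\varepsilon'$ in (G1), we get $|p_r(\lambda)|\le Cb^{(1/2+\varepsilon_1)r}$ for all $r$ and all eigenvalues $\lambda\notin\{0,DE\}$. The formula for $p_r(0)$ gives the same bound at zero, and $p_r(DE)=N_r$. Hence
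\[
\|W_re_i\|_2\le C\bigl(b^r/\sqrt N+b^{(1/2+\varepsilon_1)r}\bigr).
\]
Using $\|Y_Le_i\|_1\le\sqrt N\|Y_Le_i\|_2$, we conclude that, for all $L\ge1$,
\[
\|H_\beta\|_\infty\le C\sum_{r=0}^L(bz)^r+C\sqrt N\bigl(zb^{1/2+\varepsilon_1}\bigr)^L.
\]
If $bz\le1$, choose $L=\lceil2\log_bN\rceil$. The last term is then bounded, and the sum is $O(1)$ for $bz<1$ and $O(\log N)$ for $bz=1$. If $bz>1$, the choice $L=\lceil\log_bN\rceil$ gives the bound $CN^{\vartheta(\beta)+\varepsilon_1}$.

\smallskip
\emph{Lower bounds.} By scaling, the lower bounds in (1) follow from (2). To prove (2), let $L=\lfloor(1-\varepsilon)\log_bN\rfloor$, and consider the non-backtracking walks of lengths $0,2,\dots,2L+2$ that start at column $1$. Let $Z_r$ count the ordered pairs of distinct such walks that have the same endpoint and whose first member has length $2r$.

We estimate $Z_r$ in the configuration model. This suffices, because that model produces a simple graph with probability bounded away from zero, and is uniform conditionally on this event (see \cite[Section 4.1]{BDH}). Label a walk by its successive choices among the permitted half-edges. If two distinct labels lead to the same endpoint, the union of the two walks contains a cycle. Expose their at most $4L+4$ edges one at a time. A cycle requires a new edge to hit a vertex that has already been visited, which has probability at most $CL^2/N$. Thus $\mathbb E Z_r\le CN_rL^2b^L/N$. By Markov's inequality, with probability at least $1-CL^3N^{-\varepsilon}$,
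\[
Z_r\le N_r/2\qquad\text{for all }1\le r\le L+1.
\]
On this event $\|W_re_1\|_2^2\le2N_r$. Moreover, let $U_r$ be the set of columns reached by exactly one of the walks under consideration, that walk having length $2r$. Then $N_r/2\le|U_r|\le N_r$, and the sets $U_r$, $r\ge1$, are disjoint and do not contain column $1$.

For a constant $L_0$, put $\ell=L-L_0$ and
\[
v=\sum_{r=1}^\ell(-1)^{r+1}\mathbf 1_{U_r}.
\]
Then $\|v\|_\infty=1$ and $\|v\|_2\le Cb^{\ell/2}$. Lemma~\ref{le:expansion} yields
\[
(H_\beta v)_1=\sigma\sum_{r=1}^\ell z^r|U_r|+\langle Y_Le_1,v\rangle
\ge\frac\sigma2\sum_{r=1}^\ell(bz)^r-Cq^{L_0}(bz)^\ell.
\]
We can choose $L_0$, independently of $\beta$, so that $Cq^{L_0}\le\sigma/4$. As $z$ is decreasing in $\beta$, we obtain
\begin{equation}\label{eq:large}
(H_\beta v)_1\ge\frac{E-D}{4E}\sum_{r=1}^\ell\bigl(bz(\beta_0)\bigr)^r\qquad\text{for all }\beta\le\beta_0.
\end{equation}

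Next we choose the position of the signal. We have
\[
H_\beta v=\int_\beta^\infty G(s+G)^{-2}v\,ds,\qquad\|G(s+G)^{-2}\|_2\le\frac{DE}{(s+\lambda_-)^2}.
\]
By Minkowski's inequality, the vector with entries $\sup_\beta|(H_\beta v)_i|$ has Euclidean norm at most $DE\sqrt N/\lambda_-$. Hence there is an index $i\ne1$ with $|(H_\beta v)_i|\le C$ for all $\beta$.

Let $u^\dagger=te_i$, and suppose that $we_i$ with $w\ne0$ is a minimizer for some $\alpha>0$ and $\beta\le\beta_0$. The entries of $H_\beta$ have modulus at most one, so coordinates $i$ and $1$ of \eqref{eq:opt} imply
\[
|w|(H_\beta)_{ii}+\frac\alpha\beta\le t+C,\qquad(H_\beta v)_1\le\frac\alpha\beta+t+|w|.
\]
By \eqref{eq:diag}, we have $(H_\beta)_{ii}\ge D/(\beta_c+DE)$. Therefore $(H_\beta v)_1\le C(t+1)$, with $C$ independent of $\alpha$ and $\beta$. However, the right-hand side of \eqref{eq:large} is at least $N^{(1-\varepsilon)\vartheta(\beta_0)}/C$ if $\beta_0<\beta_c$, and at least $(\log N)/C$ if $\beta_0=\beta_c$. For the stated values of $t$ and large $N$, this is a contradiction.
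\end{proof}

\begin{remark}
Part (2) covers every rule that selects $(\alpha,\beta)$ in $(0,\infty)\times(0,\beta_0]$, even one that knows the true signal. It does not cover rules that may also select $\beta>\beta_c$, where a bounded ratio suffices. As $\beta\to0$, the exponent $\vartheta(\beta)$ increases to $\log(D-1)/\log b$, which is close to $1/2$ for large $D$ and fixed $m/N=D/E$.
\end{remark}

\section{Comparison with Gaussian Matrices}\label{se:gauss}

The losses above are caused by the amplification of noise, since the recovery condition holds in all our examples. The condition itself was tested on Gaussian matrices in \cite[Table 1]{GN}, where the fraction of supports violating it became smaller as $\beta$ was decreased. We close by showing that, in expectation, this trend holds in every dimension.

\begin{proposition}\label{pr:gauss}
Let $A\in\R^{m\times N}$ have independent standard Gaussian entries, and fix $I$ with $1\le|I|\le m$ and $|I|<N$. Set $X_\beta=(G_\beta)_{JI}(G_\beta)_{II}^{-1}$. Then $\mathbb P(\|X_\beta\|_\infty<1)$ is a non-increasing function of $\beta\in(0,\infty]$.
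\end{proposition}

\begin{proof}
Almost surely, the submatrix $A_I$ is injective. Let $Q$ be the orthogonal projection onto the orthogonal complement of its range, and let
\[
Z=(\Id+AA^*/\beta)^{-1}A_I(G_\beta)_{II}^{-1}.
\]
Then $A_I^*Z=\Id$ and $A_J^*Z=X_\beta$. The first identity gives $(\Id-Q)Z=A_I(A_I^*A_I)^{-1}$. From $Q(\Id+AA^*/\beta)Z=0$ we get $QZ=-QA_JX_\beta/\beta$. Adding these two equations and applying $A_J^*$, we find
\[
X_\beta=(\Id+S/\beta)^{-1}X_\infty,\qquad S:=A_J^*QA_J.
\]
Conditionally on $A_I$ and $QA_J$, the matrix $X_\infty=A_J^*A_I(A_I^*A_I)^{-1}$ is centered Gaussian with covariance $\Id\otimes(A_I^*A_I)^{-1}$. Hence $X_\beta$ has conditional covariance $(\Id+S/\beta)^{-2}\otimes(A_I^*A_I)^{-1}$, which is non-decreasing in $\beta$ in the positive semidefinite order. By Anderson's inequality \cite{An}, increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. We apply this to $\{X:\|X\|_\infty<1\}$ and take expectations.
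\end{proof}

\end{document}
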